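# A Direct Proof of Identifiability under the Heteroscedastic Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal directed acyclic graph (DAG) can be learned from observations only if the distribution determines it. Yin, Gao, Yu and Ji (2024) state that this holds for heteroscedastic noise models with nonlinear means, piecewise scales and Gaussian noise. The existing proofs first classify the reversible bivariate models and then reduce the multivariate problem to that classification. We give a short, self-contained proof that needs neither step. A variable is a leaf exactly when the log-density is quadratic in it, as one sees by expanding a single sum in two ways. Removing leaves one at a time then recovers the graph. The proof takes no derivatives, so it also covers scales with jumps and kinks. An explicit example shows that the hypothesis on the scales cannot be dropped.

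## Introduction

Different causal graphs can generate the same observational distribution, so causal discovery relies on restricted classes of structural equation models. The heteroscedastic noise model (HNM) is one such class. It lets the parents of a variable control both its mean and the scale of its noise. The main theorem of Yin et al. (2024, Theorem 1) says that the DAG of an HNM is identifiable when the means are nonlinear in each parent, the scales are piecewise functions, and the noises are independent Gaussians.

Their proof takes two competing graphs and finds an edge that they orient differently. It conditions on a set of variables chosen to suit both graphs, and then applies a classification of the bivariate models that can be reversed. Most of the work lies in the imported results. The bivariate step is also carried out for twice-differentiable functions, whereas a piecewise scale need not even be continuous. We work with the joint log-density instead.

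**Main Contributions:** 1) We prove the theorem for any number of variables from one elementary lemma. The tools are Fubini's theorem and the fact that three values determine a quadratic. 2) The same proof gives more: the functions need only be measurable, and only one of the two competing models has to satisfy the conditions on means and scales. 3) We make the word "piecewise" precise, and show that the theorem fails if that word imposes no restriction.

## Related works

Khemakhem et al. (2021) classify the bivariate Gaussian HNMs that admit a backward model. Peters et al. (2014) show how to pass from bivariate to multivariate identifiability for additive noise. Yin et al. (2024) combine the two, and Chikahara (2026) follows their proof. Bodik and Chavez-Demoulin (2025) prove an exact bivariate criterion for twice-differentiable Gaussian mechanisms and extend it by the same reduction. Strobl and Lasko (2023) and Xia et al. (2026) treat general noise, again through conditions on conditioned pairs of variables.

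The closest argument to ours is Lemma 1 of Rolland et al. (2022). For constant noise variances, they show that a node is a leaf exactly when the corresponding second derivative of the log-density is constant. **We take from them both the recursive removal of leaves and the idea of examining the last child of a node.** Their test does not carry over to an HNM, where that derivative can vary even at a leaf. Lin et al. (2025) detect heteroscedastic leaves by the skewness of the score, assuming that a certain integral is nonzero at every other node. Duong and Nguyen (2023) order variables by the normality of residuals. Ng et al. (2026) use the vanishing of third derivatives at a leaf, which corresponds to the easy direction of our lemma.

Our comparison of two quadratic expansions is the classical device for densities with normal conditionals (Bhattacharyya 1943; Gelman and Meng 1991; Arnold et al. 2001). What we add is that it can be applied directly to a partial sum of the log-density, where a single coefficient settles the question. Table 1 compares the proofs.

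| Proof | Noise scale | Bivariate classification | Reduction by conditioning | Differentiability |
|---|---|---|---|---|
| Rolland et al. (2022) | Constant | No | No | Used |
| Yin et al. (2024) | Varying | Yes | Yes | Used |
| Bodik and Chavez-Demoulin (2025) | Varying | Yes | Yes | Used |
| This paper | Varying | No | No | Not used |

*Table 1: Ingredients of multivariate identifiability proofs under Gaussian noise.*

## Background and formulation

### Preliminaries

**Graphs:** Let $\mathcal G$ be a DAG on $\{1,\dots,N\}$, and let $\pi_n$ be the set of parents of $n$. A *leaf* is a node without children.

**Functions:** All functions are Borel measurable. Identities and inequalities between them are understood Lebesgue-almost everywhere, since changes on a null set do not affect the distribution. A function $F$ is *free of* $x_j$ if it is a function of the other coordinates. It is *quadratic in* $x_j$ if

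$$F=F_2x_j^2+F_1x_j+F_0\qquad\text{with }F_0,F_1,F_2\text{ free of }x_j,$$

and *affine in* $x_j$ if moreover $F_2=0$. By Fubini's theorem such an identity holds almost everywhere on almost every line parallel to the $x_j$-axis, so the coefficients are unique.

### Problem statement

**Definition 1** (Heteroscedastic noise model). An HNM on $\mathcal G$ is a system

$$X_n=f_n(X_{\pi_n})+\sigma_n(X_{\pi_n})E_n,\qquad n=1,\dots,N,$$

with $\sigma_n>0$ and independent standard Gaussian variables $E_1,\dots,E_N$.

This definition includes the third hypothesis of Yin et al., with their normalization of the noise. Appendix B shows that the normalization is immaterial. An HNM has a positive density $p$, the product of its conditional densities, and

$$\ell:=-2\log p=\sum_{n=1}^N\ell_n,\qquad \ell_n=\frac{(x_n-f_n)^2}{\sigma_n^2}+\log(2\pi\sigma_n^2).\tag{1}$$

The term $\ell_n$ involves only $x_n$ and $x_{\pi_n}$. The problem is to recover $\mathcal G$ from $p$.

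### Identifiable HNM

The other two hypotheses are imposed on every edge $j\to n$.

**Condition 1** (Nonlinear means). $f_n$ is not affine in $x_j$.

**Condition 2** (Piecewise scales). If $\sigma_n^{-2}$ is quadratic in $x_j$, then it is free of $x_j$.

**Theorem 1** (Identifiability). *Let an HNM on $\mathcal G$ satisfy Conditions 1 and 2, and let any HNM on a DAG $\mathcal G'$ have the same distribution. Then the two models have the same functions $f_n$ and $\sigma_n$, and every edge of $\mathcal G$ is an edge of $\mathcal G'$. If both models satisfy the conditions, then $\mathcal G=\mathcal G'$.*

The complete proof is in Appendix A.

**Comparison with the original conditions:** Condition 1 is the nonlinearity in each parent that Yin et al. specify after their theorem. They do not define "piecewise". Their proof uses the word for one purpose, to exclude the reciprocal-quadratic case of the bivariate classification, and Condition 2 asks for only that exclusion. (They print this case as $\sigma=1/Q$ with $Q$ quadratic. It should read $\sigma^2=1/Q$, as in Bodik and Chavez-Demoulin 2025.)

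Appendix B checks that each of the following meanings of "piecewise" implies Condition 2.

- **(a) Standard pieces.** On each of countably many measurable pieces, $\sigma_n$ is a polynomial, the exponential of a polynomial, or any other entire function. This includes piecewise constant scales (Xu et al. 2022), splines, ReLU networks and their exponentials.
- **(b) Arbitrary pieces with a positive lower bound.** This includes every scale of the form $\mathrm{ReLU}(\cdot)+e^{w}$, which is the form used by Yin et al.
- **(c) Arbitrary smooth pieces with a break along $x_j$.** On a non-null set of lines parallel to the $x_j$-axis, $\sigma_n$ or one of its derivatives has a finite jump.

Appendix C shows that the statement becomes false if every function counts as piecewise, or if a break along just one of the parents is accepted.

## Conclusion

Under the conditions of Yin et al., the leaves of an HNM are exactly the variables in which the log-density is quadratic. Identifiability follows by induction, without a separate bivariate theory and without smoothness assumptions.

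## Appendix A. Identifiability of the multivariate HNM

We first recognize the leaves from the density and then remove them one at a time.

**Lemma 1.** *In any HNM, if $j$ is a leaf, then $\ell$ is quadratic in $x_j$. Under Conditions 1 and 2 the converse holds.*

*Proof.* If $j$ is a leaf, the only term of (1) that involves $x_j$ is $\ell_j$, which is quadratic in $x_j$.

Conversely, let $\ell$ be quadratic in $x_j$, and let $U$ be its coefficient of $x_j^2$. Then $U>0$, because $p=e^{-\ell/2}$ is integrable on almost every line parallel to the $x_j$-axis.

Suppose that $j$ has a child. Number the nodes so that parents precede children, and let $k$ be the last child of $j$. The terms $\ell_n$ with $n<k$ are free of $x_k$, and those with $n>k$ are free of $x_j$. Hence the two sides of $\sum_{n\le k}\ell_n=\ell-\sum_{n>k}\ell_n$ expand as

$$a\,x_k^2-2b\,x_k+c\;=\;U x_j^2+Vx_j+W,\tag{2}$$

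where $a=\sigma_k^{-2}$, $b=f_k\sigma_k^{-2}$ and $c$ are free of $x_k$, while $U,V,W$ are free of $x_j$.

Substitute three distinct numbers for $x_k$ in (2). By Fubini's theorem, almost any three preserve the identity. The resulting Vandermonde system expresses $a,b,c$ as constant linear combinations of the three right-hand sides. Thus $a,b,c$ are quadratic in $x_j$, with coefficients free of $x_k$.

By Condition 2, $a$ is free of $x_j$. Comparing the coefficients of $x_j^2$ in (2) therefore gives

$$-2b_2\,x_k+c_2=U>0,$$

where $b_2,c_2$ are the coefficients of $x_j^2$ in $b,c$. An affine function of $x_k$ that is positive almost everywhere on $\mathbb R$ has slope zero, so $b_2=0$. Then $f_k=b/a$ is affine in $x_j$, contradicting Condition 1. ∎

*Proof of Theorem 1.* We use induction on $N$, the case $N=0$ being empty. Primes refer to the second model.

Let $j$ be a leaf of $\mathcal G'$. By Lemma 1, $\ell$ is quadratic in $x_j$, and so $j$ is also a leaf of $\mathcal G$. The noise of a leaf is independent of all the other variables. The conditional law of $X_j$ given those variables is therefore both $\mathcal N(f_j,\sigma_j^2)$ and $\mathcal N(f_j',\sigma_j'^2)$. Since $p>0$, we get $f_j=f_j'$ and $\sigma_j=\sigma_j'$. These functions are thus free of every $x_i$ with $i\notin\pi_j'$, and Condition 1 gives $\pi_j\subseteq\pi_j'$.

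Delete the equation for $X_j$ from both models. What remains is two HNMs on $N-1$ variables with the same distribution, and the first still satisfies Conditions 1 and 2. The induction hypothesis applies to them and proves the first assertion. If both models satisfy the conditions, exchanging their roles gives $\mathcal G=\mathcal G'$. ∎

## Appendix B. Generality of the conditions

**Piecewise scales satisfy Condition 2.** Suppose that $\sigma_n^{-2}$ is quadratic in $x_j$. On almost every line parallel to the $x_j$-axis, it then agrees almost everywhere with a polynomial $Q$ of degree at most two.

(a) Some piece meets the line in a set of positive measure. On that set $g^2Q=1$ for an entire function $g$, so this identity holds on all of $\mathbb C$. Hence $Q$ has no complex root and is constant.

(b) The polynomial $Q$ is bounded, hence constant.

(c) At any point $t$, either $Q(t)>0$ and $Q^{-1/2}$ is smooth, or $Q^{-1/2}=C/|x_j-t|$ and it blows up with all its derivatives. Neither case allows a finite jump. So $\sigma_n^{-2}$ cannot be quadratic in $x_j$, and Condition 2 holds vacuously.

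**General Gaussian noise.** If $E_n\sim\mathcal N(\mu_n,\tau_n^2)$ with $\tau_n>0$, apply Appendix A to the standardized functions $f_n+\mu_n\sigma_n$ and $\tau_n\sigma_n$. Condition 2 is unchanged. At both places where Condition 1 is used, the scale is already known to be free of the variable in question, so the added term $\mu_n\sigma_n$ does not affect whether the mean is affine in it. The conclusions about the graphs are therefore the same.

## Appendix C. Limitations

Condition 2 is sufficient, and we do not claim that every identifiable model satisfies it. The following examples, which are not used in the proof, show that it cannot be omitted.

**Nonlinear means alone do not suffice.** Put $q=1+X_1^2$ and consider

$$X_1=\tfrac{2}{\sqrt3}E_1,\qquad X_2=\tfrac q2+\sqrt q\,E_2,\qquad X_3=\frac{X_1|X_2|}{q}+\frac{E_3}{\sqrt q}.\tag{3}$$

The edges are $1\to2$, $1\to3$ and $2\to3$, and Condition 1 holds. The product of the scales is constant, so up to additive constants

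$$\ell=\tfrac34x_1^2+\frac{(x_2-q/2)^2}{q}+q\Big(x_3-\frac{x_1|x_2|}{q}\Big)^2=x_1^2+x_3^2+(x_1x_3-|x_2|)^2-x_2.$$

This is symmetric in $x_1$ and $x_3$. Exchanging the labels 1 and 3 gives a model that satisfies Condition 1, has the same distribution, and has every edge reversed.

**Smoothness does not repair this.** For $u,v,w\in\mathbb C$, put $q=1+|u|^2$ and $\alpha=ve^{i|v|^2}$. Then

$$\tfrac12|u|^2+\frac{|v-(1+i)q/2|^2}{q}+q\Big|w-\frac{\bar u\alpha}{q}\Big|^2=|u|^2+|w|^2+|uw-\alpha|^2-\operatorname{Re}v-\operatorname{Im}v+\tfrac12.$$

In real and imaginary parts, the left side is, up to a constant, the function $\ell$ of a six-variable HNM with real-analytic means and scales. Its edges run from the coordinates of $u$ to those of $v$, and from both to those of $w$, and Condition 1 holds. The right side is symmetric in $u$ and $w$, so again all edges can be reversed.

**A break along one parent does not suffice.** Add to (3) an independent root $X_0\sim\mathcal N(0,1)$. Put $s=1+\mathbf 1_{\{X_0>0\}}$ and $Y_n=s(1+X_n)$ for $n=1,2,3$. Then $(X_0,Y_1,Y_2,Y_3)$ is an HNM in which $Y_n$ has mean $s\,(1+f_n(y/s-1))$ and scale $s\,\sigma_n(y/s-1)$, with the subtraction taken coordinatewise.

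At $y=0$ the three means are $s$, $2s$ and $s/2$, and the scales are positive multiples of $s$. By continuity in $y$, all six functions jump across $x_0=0$ for every $y$ near $0$. Thus Condition 1 holds and every non-root scale has a jump. The distribution is nevertheless symmetric in $Y_1$ and $Y_3$, so the graph is not identifiable. The hypothesis on the scales must therefore be read parent by parent, like the hypothesis on the means.
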